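# Constant-Time Proof Repair and Ring Homomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proof repair moves programs and proofs from an old datatype to a new one along a *configuration*, which Plante et al. recently identified with an isomorphism of initial algebras. That identification ignores cost, since any two countably infinite datatypes admit a configuration. We ask when there is one under which the old constructors and case analysis run in constant time on the new representation. We work with finitary, parameter-free, mutually recursive datatypes, each having infinitely many finite values, and attach to each declaration the commutative ring presented by its equations. If the new types are *universal*, as all tree types are, we prove that a constant-time configuration exists exactly when they define a homomorphism between the two rings. For repair into coinductive tree types we prove a second exact criterion, which is stricter: between tree types, the homomorphism must be surjective. Both criteria are decidable when the new types are given. In contrast, it is undecidable whether suitable new inductive types can be built from binary trees.

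## 1 Introduction

A verified library often outlives the datatypes it was written against. When one of them is replaced, type-theoretic proof repair [18, 22] rewrites the library by substituting a counterpart on the new type for each constructor and eliminator of the old one. The table of counterparts is called a configuration. Plante, Paul, Viola, Kavvos and Ringer [17] showed that a configuration amounts to two initial algebras for one polynomial functor, and they obtained coinductive repair by dualizing.

One of their aims was to delimit the changes that repair can handle naturally. As they note, their description constrains a change only once the functor is fixed. For infinite first-order inductive types, it excludes no change even then. Any two such types are in bijection, and an initial algebra transports along any bijection. The resulting configurations differ in cost, a point already raised by Ringer et al. [18, §4.3].

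We therefore ask for a configuration in which every old constructor, and case analysis on the old type, takes constant time on the new type. Programs repaired along it slow down by at most a constant factor. Our theme is that **constant-time repair into trees is governed by ring homomorphisms**.

#### Contributions

All results concern the first-order signatures fixed under *Setting* below. Roughly, a type is universal when it can store any type of its signature without recursion.

- We define constant-time configurations and the ring of a signature (Section 2).
- We prove that universal new types carry a constant-time configuration for an old signature if and only if they satisfy its equations in their own ring (Theorem 3.10). The old signature is arbitrary. If it is a tree signature, universality is also necessary, so the classification then covers all new types (Corollary 3.11).
- We show that the ring condition is decidable for given new types, while the existence of suitable new types is undecidable, already over binary trees (Corollary 3.13).
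- We classify constant-time repair into coinductive tree types (Theorem 4.6). Two obstructions appear that have no inductive counterpart.

### Motivation

Consider five declarations.

```
data Nat  = zero  | succ Nat
data Pos  = one   | pb0 Pos | pb1 Pos
data Bin  = bzero | bpos Pos
data Tree = leaf  | node Tree Tree
data Expr = var Nat | app Expr Expr
```

The standard case study repairs `Nat` to `Bin`, and its successor propagates a carry. A different numbering cannot make successor and predecessor constant-time. Read numerically, the equation $\mathtt{Pos}=1+2\,\mathtt{Pos}$ gives $\mathtt{Pos}=-1$ and $\mathtt{Bin}=0$. Constant-time isomorphisms preserve these values, and no integer satisfies $x=1+x$.

This is the reasoning behind Blass's *Seven Trees in One* [3]. It gives $\mathtt{Tree}=e^{i\pi/3}$, so $\mathtt{Tree}^3=-1$ satisfies the equation of `Pos`. Our theorem says that this suffices: a library about `Pos` can be repaired to triples of binary trees with constant overhead. The ring of `Expr` is zero, so it satisfies every equation, and every signature can be repaired to it.

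Known results [3, 10] turn an equation $D=P(D)$ into an isomorphism $P(D)\cong D$. Repair needs an *initial* algebra, which is a stronger demand. For example, there is an isomorphism $1+\mathtt{Expr}\cong\mathtt{Expr}$ that increments variables and fixes applications. It supports no induction principle, because no application is reached from zero. The main work of this paper is to make every value reachable while keeping each operation bounded.

### Setting, Notation, and Conventions

A *signature* $Q$ consists of finitely many sorts $Y_1,\dots,Y_m$ and equations $Y_j=Q_j$ with $Q_j\in\mathbb N[Y]$. Each monomial of $Q_j$, counted with multiplicity, is a constructor. There are no type parameters, indices, or function-valued arguments. **We assume throughout that every sort has infinitely many finite terms.** Finite sorts can be inlined as numerical coefficients. In the coinductive reading, the assumption admits possibly infinite lists and trees but excludes streams.

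The *graph* of $Q$ has one edge $Y_j\to Y_k$ for each argument of sort $Y_k$ of each constructor of $Y_j$. A *component* is a strongly connected component of this graph. We call $Q$ a *tree signature* if its graph is strongly connected and some constructor has at least two arguments.

A *$Q$-type* is a polynomial in $\mathbb N[Y]$, and its elements are tagged tuples of terms. A *tree type* is a nonconstant type over a tree signature. Terms are finite until Section 4. The size $|x|$ counts constructors. The tag is at level $0$ and the roots are at level $1$. We write $\operatorname{agr}(x,x')$ for the least level at which $x$ and $x'$ differ, or $\infty$ if they are equal. A polynomial $a$ *contains* $b$ if $a-b$ has nonnegative coefficients.

We reason in ordinary set theory. The proofs have not been mechanized.

## 2 Proof Repair in Constant Time

A pure program that performs boundedly many case analyses and allocations has finitely many execution paths, and each path is a non-recursive clause. We take this as our definition of constant time.

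**Definition 2.1 (Shallow Maps).** A *pattern* is a tagged tuple built from constructors and pairwise distinct variables. A function between $Q$-types is *shallow* if it is given by finitely many clauses $p\mapsto e$, where the patterns $p$ partition the domain and $e$ is built from constructors and the variables of $p$. We write $E\cong E'$ if there is a shallow bijection with shallow inverse.

An *embedding* is an injective shallow map whose clauses use each variable exactly once. A type is *universal* if every $Q$-type embeds in it.

Shallow maps and embeddings are closed under composition, sums and products. For each embedding $f$ there is a constant $c$ with

$$|f(x)|\ge |x|-c,\qquad \operatorname{agr}(f(x),f(x'))\ge \operatorname{agr}(x,x')-c. \tag{1}$$

A *piece* of a type is a subset in which membership depends on boundedly many levels. Equivalently, it is a finite disjoint union of patterns. We regard a piece as a type, with one monomial for each pattern, namely the product of the sorts of its variables. Pieces are closed under Boolean operations and shallow preimages. They include finite sets and images of embeddings.

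Deleting finitely many elements from a universal type leaves a universal type, since arbitrarily many disjoint copies of it embed in it.

**Definition 2.2 (Constant-Time Configuration).** Let $P$ be a signature with sorts $X_1,\dots,X_n$, and let $D=(D_1,\dots,D_n)$ be $Q$-types. A *constant-time configuration* for $P$ on $D$ is a family of shallow isomorphisms $d_i:D_i\to P_i(D)$ whose inverses form an initial $P$-algebra.

For one sort, pairing this algebra with the term algebra of $P$ gives an algebra configuration in the sense of [17]. A repaired program builds values with $d^{-1}$ and recurses through $d$, so each old operation has bounded cost.

Call the arguments occurring in $d(x)$ the *children* of $x$. A bijective $d$ gives an initial algebra exactly when it is *well-founded*, meaning that there is no infinite chain of children. Indeed, the fold from the term algebra is always injective, and its image is the well-founded part.

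**Definition 2.3 (Ring of a Signature).** Put $R_Q=\mathbb Z[Y]/(Y_1-Q_1,\dots,Y_m-Q_m)$. The *class* $\chi(E)$ of a type is its image in $R_Q$.

The remaining results of this section adapt arguments of Blass [3] and of Fiore and Leinster [10] to several sorts.

**Lemma 2.4 (Invariance).** *Every shallow isomorphism is an embedding, and $E\cong E'$ implies $\chi(E)=\chi(E')$.*

*Proof.* Consider a clause $p\mapsto e$ and a variable $z$ of $p$. By injectivity, $z$ occurs in $e$. The instances of $e$ form the preimage of $p$ under the shallow inverse, so being such an instance depends only on the first $k$ levels, for some $k$. The sort of $z$ is infinite, so it has distinct terms $t,t'$ that agree on $k$ levels. If $z$ occurred twice, we could substitute $t$ for $z$ and then change one occurrence to $t'$. This would leave the set of instances without changing the first $k$ levels. Hence $z$ occurs once.

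Replacing a variable of sort $Y_j$ by each of its constructors changes the monomial $mY_j$ of a pattern into $mQ_j$, which has the same class. For large $k$, such steps refine any partition of $E$ into the unique partition whose variables all lie at level $k$. Thus the monomials of any partition of $E$ sum to $\chi(E)$. An isomorphism matches a partition of $E$ with a partition of $E'$ having the same monomials. ∎

Let $S$ be a set of equations $u=S_u$ for some of the variables of a polynomial ring. An *unfolding step* replaces $l+mu$ by $l+mS_u$, where $m$ is a monomial and $l$ has nonnegative coefficients. Write $a\Rightarrow b$ if $a$ unfolds to a polynomial containing $b$. This preorder is compatible with sums and products. Call $a$ *fertile* if $a\Rightarrow b$ for every $b$ with nonnegative coefficients. Over a signature, unfolding steps are shallow isomorphisms, so fertile types are universal.

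**Lemma 2.5 (Tree Types are Fertile).** *A variable $u$ is fertile if $u\Rightarrow2$, $u\Rightarrow u^2$, and $u\Rightarrow v$ for every variable $v$. Every tree type is fertile.*

*Proof.* We have $u\Rightarrow u^2\Rightarrow 2u$, so $\{b: u\Rightarrow b\}$ is closed under sums and products. It contains $1$ and the variables, which proves the first claim.

In a signature, each sort has two finite terms, so $Y_j\Rightarrow 2$. Hence $m\Rightarrow m'$ whenever the monomial $m'$ divides $m$. In a tree signature, strong connectivity gives $Y_j\Rightarrow Y_k$ for all $j,k$, and a constructor with two or more arguments gives $Y_j\Rightarrow Y_j^2$. Finally, each nonconstant $a$ satisfies $a\Rightarrow Y_j$ for some $j$. ∎

The first claim also shows that `Expr` is universal.

**Lemma 2.6 (Cancellation).** *Let $\sim$ be an additive congruence on polynomials over $\mathbb N$ that includes the unfolding steps of $S$. Call $a$ high if for every $b$ there is $c$ with $a\sim b+c$; fertile polynomials are high. If $a,a'$ are high and $a-a'$ lies in the ideal generated by the $u-S_u$, then $a\sim a'$.*

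*Proof.* Write $a-a'=\sum_u(h_u-h'_u)(u-S_u)$ with $h_u,h'_u$ over $\mathbb N$. Moving negative terms across gives $a+k\sim a'+k$ for $k=\sum_u(h_u+h'_u)u$. Choose $l$ with $a\sim a+k+l$. Since $a'\sim a+c$ for some $c$, also $a'\sim a'+k+l$. Therefore $a\sim a+k+l\sim a'+k+l\sim a'$. ∎

**Corollary 2.7 (Universal Types are Determined by Their Classes).** *Universal types of equal class are shallowly isomorphic. If $Q$ has a universal type, then every element of $R_Q$ is the class of one.*

*Proof.* Universal means high for $\cong$, which gives the first claim. If $U$ is universal and $E$ is any type, then $U\cong U+E+L$ for some $L$, and $\chi(L)=-\chi(E)$. So every element of $R_Q$ is the class of a type. To realize $r$ by a universal type, add $U$ to a type of class $r-\chi(U)$. ∎

## 3 Ring-Theoretic Foundations for Inductive Repair

We first show that a partial encoding with enough unused room can be completed to an exact one. This handles every component of the old signature except those resembling `Nat`, which leave no room and need a separate construction. In Sections 3.1 and 3.2, $Q$ is a signature that has a universal type.

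### 3.1 Warming Up to Encoders

**Definition 3.1 (Encoder).** A *system* $\Phi$ assigns to each of finitely many unknowns $X_i$ a polynomial $\Phi_i(X)$ whose coefficients are $Q$-types. It is *connected* if its graph on the unknowns is strongly connected and no carrier of its initial algebra is empty.

An *encoder* consists of types $E_i$ and a well-founded family of embeddings $e_i:E_i\to\Phi_i(E)$. Only arguments in the positions of unknowns count as children. The *slack* $F_i$ is the complement of the image of $e_i$. A *solution* is an encoder with no slack.

A family $D$ is *balanced* if each $D_i$ is universal and $\chi(D_i)=\chi(\Phi_i(D))$. The system is *solvable* if every balanced family carries a solution.

Solutions transport along shallow isomorphisms. By Corollary 2.7, it therefore suffices to construct a solution on some universal types of the required classes.

**Lemma 3.2 (Padding).** *If every constant term $\Phi_i(0)$ is universal, then $\Phi$ is solvable.*

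*Proof.* Write $\Phi_i=B_i+G_i(X)$ with $B_i=\Phi_i(0)$, and let $D$ be balanced. Choose an embedding $f:G_i(D)\times Y_1+D_i\to D_i$ and a term $t$ of sort $Y_1$ whose size exceeds the constant in (1). Then $g_i(y)=f(y,t)$ is an embedding with $|g_i(y)|>|y|$.

The complement of its image contains a copy of $D_i$, so it is universal. Its class is $\chi(B_i)$, so it is isomorphic to $B_i$. This gives $D_i\cong B_i+G_i(D)$, with every child smaller than its parent. ∎

**Lemma 3.3 (Completion).** *A connected system is solvable if it has an encoder with at least one universal slack.*

*Proof.* We can *grow* an encoder along a piece $K\subseteq F_j$ by replacing $E_j$ with $E_j+K$ and letting $e_j$ be the inclusion on $K$. The new elements have old children, so well-foundedness is preserved.

If some $E_i$ is empty, consider a smallest element of the initial algebra among the sorts with empty $E_i$. For its sort, $\Phi_i(E)$ is nonempty, and we grow along one of its elements. Repeating this makes every $E_i$ nonempty and keeps universal slacks universal.

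Suppose that $F_j$ is universal. It has two disjoint universal pieces, and we grow along one of them, $K$. The slack at $j$ remains universal. If $X_j$ occurs in $\Phi_i$, the slack at $i$ now contains a copy of $K$, obtained by fixing all other entries of a monomial containing $X_j$. By strong connectivity, finitely many such steps make every slack universal.

Now let $D$ be balanced. Write $\Phi_i(E+X)=\Phi_i(E)+G_i(X)$, and choose universal $Z_i$ of class $\chi(D_i)-\chi(E_i)$. Since $\Phi_i(E)\cong E_i+F_i$, the family $Z$ is balanced for the system $F_i+G_i(X)$. Lemma 3.2 gives a solution on $Z$, and hence

$$E_i+Z_i\;\cong\;E_i+F_i+G_i(Z)\;\cong\;\Phi_i(E+Z).$$

A chain of children stays in $Z$ for finitely many steps and thereafter stays in $E$, so it is finite. Finally, $E_i+Z_i\cong D_i$. ∎

**Proposition 3.4 (Systems with a Universal Coefficient).** *A connected system with a universal coefficient is solvable.*

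*Proof.* Grow the empty encoder one element at a time until every $E_i$ is nonempty. Then some $\Phi_i(E)$ is universal, and its slack omits only finitely many elements. Apply Lemma 3.3. ∎

This gives us lists with constant-time push and pop, which we use to serialize data one bit at a time.

**Lemma 3.5 (Serialization).** *The system $1+2X$ has an encoder $e:S\to\{\mathsf{nil}\}+\{0,1\}\times S$ whose slack has a universal piece inside $\{0\}\times S$.*

*Proof.* Choose a universal $A'$ such that $A=Y_1+\dots+Y_m+A'$ has class $0$. By Proposition 3.4, the system $1+AX$ has a universal solution $W$ of class $1$. Its elements are thus identified with finite lists over $A$.

Unfolding each $Y_j$ once gives $A\cong Q_1+\dots+Q_m+A'$, which we write as a sum of monomials $M_1+\dots+M_N$. Let $u_k:M_k\times W\to W$ push the entries of a tuple onto the list, each as a member of the appropriate summand $Y_j$. This is an embedding. Put $S=\{0,\dots,N\}\times W$ and define

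$$
\begin{aligned}
e(k+1,w)&=(0,(k,w)),\\
e(0,[\,])&=\mathsf{nil},\\
e(0,a::w)&=(1,(k,u_k(a,w)))\qquad\text{for } a\in M_k.
\end{aligned}
$$

This is an embedding, and its slack contains $(0,(N,w))$ for every $w\in W$. Measure a list by the total size of its entries plus the number of its entries from $A'$. The third clause decreases this measure. The first keeps the list and decreases the counter. Hence $e$ is well-founded. ∎

**Proposition 3.6 (Signatures with a Choice of Edge).** *A strongly connected signature in which some sort has two outgoing edges is solvable as a system.*

*Proof.* Let $\varepsilon_0,\varepsilon_1$ be distinct edges leaving the sort $v$. For each sort $u\ne v$, let $\varepsilon_u$ begin a shortest path from $u$ to $v$.

Choose a finite set of terms that meets every sort and is closed under subterms. Choose a term $t$ of sort $v$ outside it, and add the proper subterms of $t$. Call the result $K$, so that $t\notin K$. An edge $\varepsilon$ is a constructor with a distinguished argument. Write $\varepsilon[s]$ for the tuple with $s$ in that argument and fixed elements of $K$ in the others.

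Put $E_u=K_u+S$, with $S$ as in Lemma 3.5. On $K_u$, let $e_u$ decompose a term at its root. For $s\in S$, define

- $e_u(s)=\varepsilon_u[s]$ if $u\neq v$;
- $e_v(s)=\varepsilon_b[s']$ if $e(s)=(b,s')$;
- $e_v(s)$ to be the root decomposition of $t$ if $e(s)=\mathsf{nil}$.

An output with an argument in $S$ determines both the edge and that argument. The other outputs decompose distinct terms. So each $e_u$ is an embedding. An infinite chain would remain in the copies of $S$ and pass through $v$ infinitely often, contradicting the well-foundedness of $e$. The slack at $v$ contains $\varepsilon_0[s']$ whenever $(0,s')$ is in the slack of $e$, so it is universal. Apply Lemma 3.3. ∎

### 3.2 Counting without Unreachable States

It remains to solve $X=n+X$ for $n\ge1$. Here every encoder has finite slack, so completion does not apply. We will compute a successor function recursively and count each intermediate state of the computation as a number in its own right. This requires a machine in which every state is reachable.

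**Definition 3.7 (Stepwise Bijection).** A bijection $f:A\to B$ between types is *stepwise* if there are a type $U$ and a shallow isomorphism $\tau:A+U\to B+U$ with two properties:

1. for each $a\in A$, the run $\tau a,\tau^2a,\dots$ stays in $U$ until it reaches $f(a)$;
2. every element of $U$ lies on such a run.

Shallow isomorphisms are stepwise, and so are inverses and sums of stepwise bijections. A composite $A\to B\to C$ of stepwise bijections is stepwise, with intermediate states $U+B+U'$.

We enumerate $V=\{\uparrow,\downarrow\}\times\mathbb N\times\mathbb N$ by sweeping back and forth along diagonals. Define $s_n:n+V\to V$ as follows, where $0\le r<n$:

$$
\begin{aligned}
r&\mapsto(\uparrow,0,r), & (\uparrow,0,y)&\mapsto(\downarrow,0,y),\\
(\uparrow,x+1,y)&\mapsto(\uparrow,x,y+n), & (\downarrow,x,y+n)&\mapsto(\downarrow,x+1,y),\\
(\downarrow,x,r)&\mapsto(\uparrow,x+1,r).
\end{aligned}\tag{2}
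$$

This is a bijection. For $k=0,1,\dots$ in turn, the orbit of $r$ traverses the set $\{(x,r+nj):x+j=k\}$ once in each direction. Hence $s_n$ is an initial algebra.

**Lemma 3.8 (Counter).** *There is a universal type $H$ of class $0$, identified with $\mathbb N$, with the following property. Let $H^+=H\setminus\{0\}$ and let $\sigma:H\to H^+$ be the successor. Then $\sigma\times\mathrm{id}_F$ is stepwise for every universal $F$ of class $0$.*

*Proof.*

*Part 1: The representation.* Let $\langle\epsilon,x,y\rangle$ be the position of $(\epsilon,x,y)$ in the orbit of $s_1$, starting from $\langle\uparrow,0,0\rangle=0$. The diagonal $x+y=k$ starts at position $k(k+1)$, so every other triple satisfies $\langle\epsilon,x,y\rangle>x+y$.

Write $\mathbb N=1+\mathbb N^+$. Pairing then makes $\mathbb N^+$ an initial algebra for

$$2(1+X)^2-1=1+4X+2X^2.$$

This polynomial fixes $-1$, so by Proposition 3.6 it has a universal solution $H^+$ of class $-1$. Identify the two initial algebras and put $H=1+H^+$. Pairing is now a shallow isomorphism $2\times H\times H\cong H$.

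*Part 2: The recursion.* By (2),

$$
\begin{aligned}
\sigma\langle\uparrow,0,y\rangle&=\langle\downarrow,0,y\rangle,\\
\sigma\langle\uparrow,x,y\rangle&=\langle\uparrow,\sigma^{-1}x,\sigma y\rangle &&(x>0),\\
\sigma\langle\downarrow,x,y\rangle&=\langle\downarrow,\sigma x,\sigma^{-1}y\rangle &&(y>0),\\
\sigma\langle\downarrow,x,0\rangle&=\langle\uparrow,\sigma x,0\rangle.
\end{aligned}
$$

In the two middle lines, make the call to $\sigma^{-1}$ first. During a call, a *frame* records the current line and, in the middle lines, the current value of the other coordinate. Frames of calls to $\sigma$ form the type $C_+=H+H+1$. Frames of calls to $\sigma^{-1}$ form $C_-=H+H$.

Let $A$ and $B$ be disjoint copies of $H$ and $H^+$, the inputs and outputs of $\sigma$. The work between calls is a shallow map

$$\rho:\;A+B\times C_++A\times C_-\;\longrightarrow\;B+A\times C_++B\times C_-.$$

It takes the initial input, or a returned value with its frame, to the final output or the next call. It is an isomorphism, because each step only rearranges coordinates, the four left-hand sides partition $A$, and the four right-hand sides partition $B$.

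Record a call as $(a',c)$ if it passes between $a'$ and $\sigma a'$ with frame $c$. The equations give two facts:

1. the computation of $\sigma a$ makes only calls with $a'<a$;
2. every pair $(a',c)\in A\times(C_++C_-)$ is a call made directly by the computation of some $\sigma a$.

*Part 3: The machine.* Since $\chi(F)=0$, the pair $(F,F)$ is balanced for the connected system

$$S_+=F+C_+S_++C_-S_-,\qquad S_-=C_-S_++C_+S_-.$$

Proposition 3.4 gives a solution. The elements of $S=S_++S_-$ are finite stacks of frames resting on an element of $F$. The sign is the parity of the number of frames from $C_-$.

The states of the machine form $(A+B)\times S$. For a stack $w$, put $z\cdot w=(z,w)$ and $(z,c)\cdot w=(z,c::w)$. Define

$$\tau(u\cdot w)=\rho(u)\cdot w\quad(w\in S_+),\qquad \tau(\rho(u)\cdot w)=u\cdot w\quad(w\in S_-).$$

The left-hand sides cover each element of

$$A\times(S_++C_-S_++C_+S_-)+B\times(S_-+C_+S_++C_-S_-)=A\times S+B\times(S\setminus F)$$

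exactly once. The right-hand sides do the same with $A$ and $B$ exchanged. Thus $\tau$ is a shallow isomorphism $A\times F+U\to B\times F+U$, where $U=(A+B)\times(S\setminus F)$.

We claim that for each $a$ and $w$, the machine runs between $(a,w)$ and $(\sigma a,w)$ through states with longer stacks. It runs forwards if $w\in S_+$ and backwards if $w\in S_-$. The claim follows by induction on $a$, using fact 1. The run alternates steps of $\rho^{\pm1}$ with the runs for $(a',c::w)$, one for each call $(a',c)$. These have the right direction because a frame reverses the sign exactly when it lies in $C_-$.

Every state is an endpoint of one of these runs. By fact 2 and induction on the length of the stack, every such run is part of one with $w\in F$. So every element of $U$ is reached. ∎

**Proposition 3.9 (Counting).** *For $n\ge1$, the system $n+X$ is solvable.*

*Proof.* Let $D$ be balanced, so that $n=0$ in $R_Q$. Let $b_k:k+H\to H$ send $r<k$ to $r$ and $y\in H$ to $y+k$. By Lemma 3.8 and closure under sums and composites, $b_k\times\mathrm{id}_F$ is stepwise for every universal $F$ of class $0$.

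Represent the coordinate $y$ in (2) by $H$. Represent $x$ by $I=1+H$, where the extra point stands for $0$ and $h\in H$ stands for $h+1$. The positive part $I^+$ is a copy of $H$, and incrementing $x$ is $b_1:I\to I^+$. The piece $H_{\ge n}$ is universal of class $-n=0$. Thus $H$, $I^+$ and $H_{\ge n}$ can all serve as $F$.

The two clauses in the first row of (2) are shallow. The other three together form the following composite of stepwise bijections.

1. On the $\downarrow$ copy $I\times H$, increment $x$, with $F=H$.
2. Apply $b_n^{-1}$ to $y$, with $F=I^+$, landing in $I^+\times n+I^+\times H$. Output the second summand with tag $\downarrow$.
3. Join the first summand to the inputs $I^+\times H$ of tag $\uparrow$, and apply $b_n$, with $F=I^+$. Output the part where $y<n$ with tag $\uparrow$.
4. On the remainder $I^+\times H_{\ge n}$, decrement $x$, with $F=H_{\ge n}$. Output the result with tag $\uparrow$.

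So $s_n$ is stepwise, witnessed by some $\tau:n+V+U\to V+U$. Every element is reached from one of the $n$ initial points. Hence $\tau^{-1}$ is a solution on the universal type $V+U$.

To correct its class, choose a piece $K\subseteq V+U$ of class $\chi(D)-\chi(V+U)$. Insert a fresh copy of each $k\in K$ between $k$ and its successor. This is a solution on $V+U+K\cong D$. ∎

### 3.3 Connecting Configurations and Ring Homomorphisms

**Theorem 3.10 (Constant-Time Inductive Repair).** *Let $P$ and $Q$ be signatures, and let $D_i$ be a $Q$-type for each sort $X_i$ of $P$.*

1. *If $D$ carries a constant-time configuration for $P$, then $X_i\mapsto\chi(D_i)$ defines a ring homomorphism $R_P\to R_Q$.*
2. *If every $D_i$ is universal, the converse holds.*

*Proof.* Part 1 is Lemma 2.4 applied to $D_i\cong P_i(D)$.

For part 2, turn each component of $P$ into a connected system by substituting $D_j$ for every sort $X_j$ outside it. The corresponding members of $D$ are balanced. Any infinite chain of children eventually stays in one component, so it suffices to solve each system.

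If an edge leaves the component, its system has a universal coefficient, and Proposition 3.4 applies. Otherwise the component is itself a signature. If some sort has two outgoing edges, Proposition 3.6 applies.

In the remaining case the component is a cycle

$$X_1=k_1+X_2,\quad\dots,\quad X_r=k_r+X_1,$$

with $n=\sum k_i\ge1$. Then $D_1$ is balanced for $n+X$ and carries a solution by Proposition 3.9. Put $E_1=D_1$ and $E_i=k_i+\dots+k_r+D_1$ for $i>1$. These types solve the cycle, and $E_i\cong D_i$ by Corollary 2.7. ∎

When the old signature is a tree signature, the hypothesis of part 2 is forced.

**Corollary 3.11 (Repairing Tree Types).** *Let $P$ be a tree signature, and discard from $Q$ any sorts not reachable from those occurring in $D$. Then $D$ carries a constant-time configuration for $P$ if and only if every $D_i$ is universal and $X_i\mapsto\chi(D_i)$ defines a ring homomorphism.*

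*Proof.* Only the necessity of universality remains. By Lemma 2.5, a configuration gives an embedding $b(D)\to D_i$ for every $b\in\mathbb N[X]$. Each sort of $Q$ embeds in some $D_j$, by filling the other arguments along a path with fixed terms. So every $Q$-type embeds in some $b(D)$. ∎

**Example 3.12 (Motivating Example with Rings).** The ring of `Nat` is zero, that of `Bin` is $\mathbb Z$, and that of `Tree` is $\mathbb Z[\zeta]$ with $\zeta=e^{i\pi/3}$. Thus `Nat` has no constant-time configuration on any type over `Bin` or over `Tree`.

It does have one on `Expr`. Explicitly, all expressions can be listed without repetition so that one finite table of rewrites at the root takes each expression to the next.

Universality cannot be omitted from Theorem 3.10(2). Every equation holds in the ring of `Nat`, but $\mathtt{Nat}^2$ does not embed in `Nat`, whose patterns have at most one variable. So `Tree` has no constant-time configuration on `Nat`.

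### 3.4 Discussion: Checking and Finding New Types

A repair tool might be given the new types, or it might be asked to assemble them from a library.

**Corollary 3.13 (Decidability and Undecidability).**

1. *Given $P$, $Q$ and universal $Q$-types $D$, it is decidable whether $D$ carries a constant-time configuration for $P$.*
2. *Given $P$, it is undecidable whether some family of types over `Tree` carries one.*

*Proof.* By Theorem 3.10, part 1 is ideal membership in $\mathbb Z[Y]$, which Gröbner bases over $\mathbb Z$ decide [1, Ch. 4].

For part 2 we use Denef's theorem that solvability of polynomial equations in the ring of integers of a quadratic field is undecidable [8]. For $\mathbb Z[\zeta]$ we may assume integer coefficients, by replacing $\zeta$ with an unknown satisfying $\xi^2-\xi+1=0$ and using conjugation.

Given polynomials $p_l=p_l^+-p_l^-$ with $p_l^\pm\in\mathbb N[X]$, let $P$ be the signature

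$$N=1+2N,\qquad X_i=X_i+1+N,\qquad W_l=W_l+1+N+p_l^++Np_l^-.$$

Its ring is $\mathbb Z[X,W]/(p_l)_l$. By Theorem 3.10 and Corollary 2.7, suitable types exist exactly when this ring maps to $\mathbb Z[\zeta]$. That happens exactly when the $p_l$ have a common zero there. ∎

## 4 Beyond Duality: Coinductive Types and Surjections

We now allow terms to be infinite, so that the sorts of $Q$ denote its final coalgebra $\nu Q$. Two patterns with a common instance have a finite common instance, and every nonempty piece has a finite element. Thus the same clauses define embeddings and isomorphisms in both readings, and Lemmas 2.4–2.6 and Corollary 2.7 remain valid. Each type is a compact space for the metric $2^{-\operatorname{agr}}$, and its clopen subsets are its pieces.

**Definition 4.1 (Constant-Time Coinductive Configuration).** A *constant-time coinductive configuration* for $P$ on $D$ is a family of shallow isomorphisms $d_i:D_i\to P_i(D)$ that forms a final $P$-coalgebra.

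Equivalently, the behavior map $\beta:D\to\nu P$ induced by $d$ is bijective.

### 4.1 Two New Obstructions

A *bottom component* of $P$ is a component with no edge leaving it. It is itself a signature.

**Proposition 4.2 (Necessary Conditions).** *Let $Q$ be a tree signature, and let $D$ carry a constant-time coinductive configuration for $P$. For every bottom component $C$ of $P$:*

1. *the induced homomorphism $R_C\to R_Q$ is surjective;*
2. *$C$ is a tree signature.*

*Proof.* We may assume $P=C$. The map $\beta$ is a continuous bijection of compact metric spaces, and hence a homeomorphism. Each $D_i$ is infinite, so it is nonconstant and universal.

*Part 1.* Embed a sort $Y_j$ in some $D_i$. The image of this piece under $\beta$ is clopen, so it is a finite disjoint union of $C$-patterns. The preimage of a pattern with monomial $m$ is an embedded copy of $m(D)$, by way of the constructors $d^{-1}$. Hence $\chi(Y_j)$ is a sum of classes $\chi(m(D))$ and lies in the image of $R_C$.

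*Part 2.* Suppose that no constructor of $C$ has two or more arguments, so that behaviors are words. For a composable word $w$ of unary constructors, let $[w]$ be the set of elements whose behavior begins with $w$. By uniform continuity of $\beta^{-1}$, the diameters of these pieces tend to zero uniformly as $|w|$ grows. So there is $N$ such that, for $|w|\ge N$, every applicable constructor acts on $[w]$ by a single clause.

Partition each $[w]$ with $|w|=N$ into patterns. Expand any variable whose sort has only one constructor; this terminates because all sorts have finite terms. Let $b$ bound the number of variables in the resulting patterns.

Such a pattern, being contained in the left-hand side of a clause, is a substitution instance of it. The clause therefore sends it to a pattern with the same variables. Since $[aw]$ is the image of $[w]$ under the constructor $a$, every $[w]$ with $|w|\ge N$ is a union of patterns with at most $b$ variables.

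Because $Q$ is a tree signature, some $x\in D_i$ has more than $b$ infinite branches. Its behavior is infinite, since constructors preserve finiteness. For a long prefix $w$ of that behavior, consider the pattern of $[w]$ containing $x$. It has small diameter, and each of its variables has a sort with at least two constructors. So all its variables lie beyond the level by which $b+1$ branches of $x$ have separated. Each of those branches meets a variable, which gives more than $b$ variables, a contradiction. ∎

### 4.2 Coinductive Repair via Refactorings

To prove the converse, we refactor both signatures until one is an unrolling of the other.

Say that $Q$ *implements* $P$ along $\varphi:R_P\to R_Q$ if some $Q$-types of classes $\varphi(X_i)$ carry a constant-time coinductive configuration for $P$. Implementations compose, because a shallow map stays shallow when its constructors and case analyses are replaced by shallow maps. Two signatures are *interchangeable* if they implement each other along inverse isomorphisms.

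**Lemma 4.3 (Refactorings).** *Each of the following turns $P$ into an interchangeable signature, along the evident ring isomorphism.*

1. *Abbreviation: add a new sort $Z$ with equation $Z=E$, for a nonconstant $P$-type $E$.*
2. *Rewriting: change one right-hand side $P_u$ by unfolding steps, forwards or backwards, that use only the equations of other sorts.*
3. *Splitting: for a finite, subterm-closed set $K$ of finite terms, with $k_i$ terms of sort $X_i$, replace each $P_i(X)$ by $P_i(X+k)-k_i$.*

*Moreover, suppose that $P$ is an unrolling of $Q$: the two have the same sorts, and each $P_u$ arises from $u$ by one or more $Q$-unfolding steps. Then $Q$ implements $P$ along $u\mapsto u$.*

*Proof.* For abbreviation, interpret $Z$ as $E$.

For rewriting, consider one step from $l+mv$ to $l+mP_v$, with $v\neq u$. Given a coalgebra with bijective structure maps, compose $d_u$ with $\mathrm{id}+\mathrm{id}\times d_v$. Since $d_v$ is unchanged and bijective, this operation is invertible, and it preserves and reflects homomorphisms. By Lambek's lemma, a final coalgebra is a terminal object among the coalgebras with bijective structure maps. The two final coalgebras therefore correspond, and each structure is shallow in terms of the other.

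For splitting, the trees of the new signature are the old trees outside $K$, with subterms from $K$ absorbed into their parent constructors. The implementations use the types $k_i+X_i$ in one direction and the pieces $X_i\setminus K_i$ in the other.

In an unrolling, the constructors of $P$ are $Q$-patterns that partition each sort, and none is a bare variable. Every finite or infinite $Q$-tree decomposes uniquely into them, and every $P$-tree assembles to a $Q$-tree. ∎

The next lemma lets a tree signature absorb additional sorts.

**Lemma 4.4 (Making Room).** *Each tree signature $P$ has a list of variables $\bar X=(X_0,\dots,X_n)$ with the following property. For every finite list $\bar Z$ of new variables, there are equations $S$ for the variables $\bar X$, with right-hand sides in $\mathbb N[\bar X,\bar Z]$, such that:*

1. *the ideal of $S$ includes some $W\in\mathbb N[\bar X]$ that contains $1+X_1$;*
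2. *every $X_i$ is fertile under $S$;*
3. *for all $X_i$ and $z\in\bar Z$, there is a chain $X_i=u_0,\dots,u_k=z$ of variables in which $S_{u_j}$ contains $u_{j+1}$;*
4. *for all nonconstant $\bar E$ in $\mathbb N[\bar X]$, the signature $S\cup\{\bar Z=\bar E\}$ is interchangeable with $P$, and the induced map $\mathbb N[\bar X]\to R_P$ is surjective and independent of $\bar E$.*

*Proof.* Split $P$ with every $k_i\ge2$. The result $P'$ is a tree signature in which $P'_i$ contains the monomial $X_j$ whenever there is an edge $X_i\to X_j$. Since $P$ has a constructor with two or more arguments, some $P'_i$ contains $2X_a$ for some $a$. Replace one of those two copies by $X_0$, and call the resulting equations $S^0$.

Deleting that copy altogether would leave a tree signature. By Lemma 2.5, $X_1,\dots,X_n$ are therefore fertile under $S^0$, in the variables $\bar X$. In particular, $X_1$ unfolds to $X_1+W$ for some $W$ containing $1+X_1$. Put

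$$S=S^0\cup\Big\{X_0=X_a+W\sum_{z\in\bar Z}z\Big\}.$$

Properties 1–3 follow, since the new right-hand side contains $X_a$ and every $z$.

For property 4, start from $P'$, abbreviate $X_0=X_a$, and rewrite $P'_i$ to obtain $S^0$. Then abbreviate $\bar Z=\bar E$. By Lemma 2.6, steps of $S^0$ connect $X_a$ with $X_a+W\sum_z E_z$. Folding each $E_z$ to $z$ completes a rewriting of the equation of $X_0$.

The induced map sends the variables $X_1,\dots,X_n$ to the original sorts minus $k_i$, and identifies $X_0$ with $X_a$. It is surjective on $\mathbb N[\bar X]$ because $W-1$ maps to $-1$. ∎

**Proposition 4.5 (Surjections are Unrollings).** *Let $P$ and $Q$ be tree signatures and let $\varphi:R_P\to R_Q$ be a surjective ring homomorphism. Then $P$ and $Q$ are interchangeable with signatures of which the first is an unrolling of the second, and $Q$ implements $P$ along $\varphi$.*

*Proof.*

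*Part 1: Common sorts.* Take disjoint lists $\bar X$ and $\bar Y$ for $P$ and $Q$ from Lemma 4.4, and one more variable $Z$. Apply that lemma to $P$ with new variables $(\bar Y,Z)$, obtaining $S^P$ and $W$. Apply it to $Q$ with new variables $(\bar X,Z)$, obtaining $S^Q$. Below, $u$ ranges over all these variables, and $v$ over all except $Z$.

Choose nonconstant $\bar D$ in $\mathbb N[\bar Y]$ representing $\varphi(\bar X)$. By surjectivity, choose $\bar E$ in $\mathbb N[\bar X]$ with $\varphi(\bar E)=\bar Y$. After adding $W$, each member of $\bar E$ contains $X_1$. Put

$$Q^*=S^Q\cup\{\bar X=\bar D,\ Z=Y_1\}.$$

This signature is interchangeable with $Q$, and every variable is fertile under it. Write $g_u=u-Q^*_u$.

*Part 2: An equation that unfolds every sort.* Under $Q^*$, unfold $Z$ to a polynomial containing $2+Z^2+2\sum_u u$. Then unfold one copy of each $u$ once. The result $G$ contains $2+Z^2+\sum_u u$.

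Separately, unfold $Z$ to $WZ+L$, where $L$ contains $X_1$. Using $Z=Y_1$, we may arrange that $Z$ does not occur in $L$. Combining the two sequences unfolds $Z$ to $L+WG$. Put $\Delta=L+WG-Z$. Since $W$ contains $1$, the polynomial $\Delta$ has nonnegative coefficients and contains $1$. For the same reason,

$$-\Delta=\sum_u N_u\,g_u,\qquad\text{where every } N_u \text{ contains } 1. \tag{3}$$

Here $N_u$ is the sum of the multipliers of the steps that unfold $u$. Now put

$$P^*=S^P\cup\{\bar Y=\bar E,\ Z=Z+\Delta\}.$$

Modulo the equations of the other sorts, $Z+\Delta=L+WG$ is congruent to $L(\bar X,\bar E)$. Both polynomials contain $X_1$, so both are fertile under those equations. Lemma 2.6 lets us rewrite one to the other, and Lemma 4.4 shows that $P^*$ is interchangeable with $P$.

Let $\alpha$ and $\gamma$ be the resulting quotient maps from $\mathbb Z[\bar X,\bar Y,Z]$ to $R_P$ and $R_Q$. By the choice of $\bar D$ and $\bar E$, the maps $\varphi\alpha$ and $\gamma$ agree on $\bar X$ and $\bar Y$. In particular $\gamma(W)=\varphi\alpha(W)=0$, so $\gamma(Z)=\gamma(L)=\varphi\alpha(L)=\varphi\alpha(Z)$. Thus $\varphi\alpha=\gamma$.

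*Part 3: Correcting the other equations.* Every $v$ has a chain to $Z$ in $P^*$ of the kind in Lemma 4.4(3). Process the variables in order of their shortest chains, and unfold in $P^*_v$ the next variable of the chain unless it is $Z$. After these rewritings, every $P^*_v$ contains $Z$.

Call $h$ *available* if $Z$ unfolds to $Z+h\Delta$ using only the equation $Z=Z+\Delta$. Sums of available polynomials are available. By Lemma 2.5, $Z$ is fertile under this one equation. So for any $h_0$ over $\mathbb N$ we can unfold $Z$ until it contains $h_0Z$, and then unfold $h_0Z$. Hence every such $h_0$ is contained in an available polynomial.

Fix $v$. Under $Q^*$, unfold $v$ in at least one step to a polynomial $T$ containing $Z$. Both $T$ and $P^*_v$ have image $\gamma(v)$ in $R_Q$, so

$$T-P^*_v=\sum_u M_u\,g_u \tag{4}$$

for some integer polynomials $M_u$. Choose an available $h$ so large that every $M'_u=M_u+hN_u$ has nonnegative coefficients. Then choose an available $h'$ such that $h'\Delta$ contains $\sum_u M'_u\,u$.

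Each step with $Z=Z+\Delta$ is a sequence of $Q^*$-steps, so $T$ unfolds under $Q^*$ to $T+h'\Delta$. Now unfold its summands $M'_u\,u$. By (3) and (4), the result is

$$T+h'\Delta-\sum_u M'_u\,g_u=P^*_v+(h+h')\Delta.$$

This polynomial is therefore a $Q^*$-unfolding of $v$. It is also a rewriting of $P^*_v$ by the equation of $Z$, because $P^*_v$ contains $Z$ and $h+h'$ is available.

Make this rewriting for every $v$. The equation of $Z$ was already a $Q^*$-unfolding, so we obtain an unrolling of $Q^*$. By Lemma 4.3 and $\varphi\alpha=\gamma$, the composite implementation is along $\varphi$. ∎

### 4.3 Connecting Coinductive Configurations and Surjections

**Theorem 4.6 (Constant-Time Coinductive Repair).** *Let $P$ be a signature, let $Q$ be a tree signature, and let the $D_i$ be nonconstant $Q$-types. Then $D$ carries a constant-time coinductive configuration for $P$ if and only if:*

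1. *$X_i\mapsto\chi(D_i)$ defines a ring homomorphism $R_P\to R_Q$; and*
2. *every bottom component $C$ of $P$ is a tree signature, and the induced map $R_C\to R_Q$ is surjective.*

*These conditions are decidable. When $P$ is a tree signature, they say that $D$ defines a surjective ring homomorphism.*

*Proof.* Necessity is Lemma 2.4 and Proposition 4.2.

For sufficiency, a final coalgebra can be computed one component at a time, from the bottom. Proposition 4.5 and Corollary 2.7 handle the bottom components. Any other component gives a connected system $\Phi$ with a universal coefficient. Take its solution $E+Z$ from Proposition 3.4. The encoder $E$ is grown from the empty one in finitely many layers, and children of an element lie in earlier layers.

We make one change in the use of Lemma 3.2. To define the padding map $g_i$, embed $G_i(Z)$ in $Y_1$, place the result in a fixed one-hole context from $Y_1$ to $Y_1$, and apply an embedding $Y_1+Z_i\to Z_i$. If the hole is deep enough, (1) shows that $g_i$ strictly increases both size and the agreement of distinct elements. The proof of that lemma is otherwise unchanged.

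We show that the behavior map is injective. Elements with equal behavior have the same constructor, the same coefficient, and children with equal behavior. By induction on layers and injectivity of the structure map, an element of $E$ shares its behavior with no other element.

Suppose that distinct $z,z'$ in $Z$ have equal behavior, and choose them with least agreement. Their decompositions can differ only in children from $Z$. So $z=g_i(y)$ and $z'=g_i(y')$, where $y,y'$ differ only in such children. Some pair of these children is distinct, has equal behavior, and has agreement $\operatorname{agr}(y,y')<\operatorname{agr}(z,z')$. This contradicts the choice of $z,z'$.

For surjectivity, truncate a $\Phi$-tree at depth $k$, fill the holes arbitrarily, and apply the constructors. The behavior of the result agrees with the tree to depth $k$. The elements with this property form a decreasing sequence of nonempty closed sets, and compactness gives a common element.

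Finally, we decide surjectivity. Let $J$ be the ideal generated by the $Y_j-Q_j$ and by the $X_i-D_i$ for $X_i$ in $C$. Order monomials lexicographically with $Y_1>\dots>Y_m>X$. If the map is surjective, $J$ contains some $Y_j-h_j(X)$ for each $j$, so each $Y_j$ is a leading term of an element of $J$. Conversely, such elements express $Y_m,\dots,Y_1$ successively in terms of $X$. A Gröbner basis over $\mathbb Z$ decides this condition on leading terms [1, Ch. 4]. The remaining conditions are ideal membership and properties of a finite graph. ∎

**Example 4.7 (Repair into Tuples of Binary Trees).** The type $\mathtt{Tree}^k$ has class $\zeta^k$. The table lists the $k\ge1$ for which it carries a constant-time configuration.

| Old type | Equation | Inductive | Coinductive |
|---|---|---|---|
| Unary numbers | $X=1+X$ | none | none |
| Bit strings | $X=1+2X$ | $k\equiv3\pmod 6$ | none |
| Binary trees | $X=1+X^2$ | $k\equiv\pm1\pmod 6$ | $k\equiv\pm1\pmod 6$ |
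| Unary–binary trees | $X=1+X+X^2$ | none | none |
| Unary–ternary trees | $X=1+X+X^3$ | $k$ odd | $k\equiv\pm1\pmod 6$ |

The second and last rows exhibit the two obstructions of Proposition 4.2. The third shows that five trees can stand in for one with constant overhead, although $\mathtt{Tree}^5\not\cong\mathtt{Tree}$. The operations are constant-time even though the conversion between the two representations is not.

## 5 Related Work

**Proof Repair.** Magaud and Bertot [15] studied the change from unary to binary numbers in type theory. Ringer et al. [18] introduced configurations, and Viola et al. [22] extended them to quotients. We take the algebraic and coalgebraic description of configurations from Plante et al. [17]. That work treats general polynomial functors inside type theory and imposes no bound on cost. We treat a smaller class of functors and determine, under the stated hypotheses, when a constant bound is possible.

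**Arithmetic of Datatypes.** The closest mathematical work is that of Blass [3] and of Fiore and Leinster [10], which builds on ideas of Lawvere and Schanuel [19]. Shallow isomorphisms are Blass's very explicit bijections, and Lemma 2.4 follows his invariance argument. Universal types are Fiore and Leinster's high elements, and Lemmas 2.5 and 2.6 follow their proofs. Gates [13] and Fiore [9] classified isomorphisms of types over a generic recursive type. These results produce fixed points of polynomial functors. We know of no earlier criterion for such a fixed point to admit an initial or final structure given by non-recursive maps.

**Representations of Data.** A constant-time configuration is a view in Wadler's sense [23] with non-recursive conversions and an induction principle. Skew binary numbers give constant-time counters on a representation designed for the purpose [16]. Tarau [20] numbers binary trees hereditarily, with a successor that takes constant time on average. Example 3.12 shows that no numbering of binary trees has worst-case constant-time successor and predecessor in our model. Amarilli et al. [2] enumerate words of fixed length with constant delay and constant auxiliary space. Tye [21] models changes of layout for finite types by rig isomorphisms, and Gyurgyik et al. [14] develop rewrites for the layouts of algebraic datatypes.

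**Reversible Computation and Dynamics.** Several of our techniques have precedents. Stepwise bijections are instances of the iteration underlying the Garsia–Milne involution principle [12]. The recursive reversible machine of Cassaigne et al. [6] and catalytic computation [5] suggested the design of Lemma 3.8, whose stacks rest on arbitrary data. Proposition 4.2(2) adapts the argument that a compact metric space with a positively expansive homeomorphism is finite [7]. The strategy of Proposition 4.5, realizing an integer identity by positive moves, comes from the theory of flow equivalence [4, 11].

## 6 Conclusion

For first-order signatures whose sorts have infinitely many finite terms, we have determined when repair into a tree type can run in constant time. Inductively, the new types need only satisfy the old equations in a commutative ring, and this holds for all universal new types (Theorem 3.10). Coinductively, each bottom component must also be a tree signature whose ring maps onto the new one (Theorem 4.6). So although inductive and coinductive configurations have dual definitions, their constant-time versions exist under different conditions.

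The negative results apply to every equivalence between the old and new types. The positive results construct some equivalence, which need not be one that a programmer had in mind, and we have not optimized their constants. We have not classified inductive repair from non-tree signatures into non-universal types, coinductive repair into other than tree types, or signatures with parameters or streams.
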